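# ON REGRESSION ANALYSIS BY RANKS ALONE

Claude

*Autonomous unpublished manuscript*

A conditional quantile function of Hölder smoothness $s\ge1$ is to be estimated on the $d$-dimensional cube. The design density, and the conditional density near the quantile, are assumed only to be bounded above and below. We find the minimax exponents, for mean and uniform error, of estimators that use only the ranks of the covariates, and of estimators that use only the ranks of all the variates. The former keep the classical exponent $s/(2s+d)$ if and only if $s\le d$. For the latter, the exponent of uniform convergence away from the boundary is $1/(2+\max\{1+(d-1)/s,\ d/2\})$.

## 1. Introduction.

Let $\phi(x)$ be the conditional $p$-quantile of a response $Y$ given $d$ covariates $X=x$. Building on the fractile analysis of Mahalanobis [10], Bhattacharya [2] estimated $\phi$ by sorting the sample into groups, one covariate after another, and reporting an order statistic of the responses in each group. He studied the uniform convergence of this estimate, and a test based on the signs of residuals. His estimate needs only comparisons between values of the same variate. It therefore does not depend on the scale in which any variate is recorded.

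The later theory of optimal rates gave up this property. For a function of smoothness $s$ and $N$ observations, the best rate is $N^{-s/(2s+d)}$ apart from logarithms (Stone [15]; for quantiles, Chaudhuri [3]). It is attained by fitting polynomials to the numerical data. Consistency results for methods based on covariate ranks may be found in [4] and [13]. On the rank scale, however, a very smooth function may be merely Lipschitz, and local smoothing then guarantees only the exponent $1/(2+d)$. We ask how much accuracy the invariance really costs.

Call an estimator *fractile* if it uses the covariates only through their ranks, as does a regression tree that cuts at observed values. Call it *ordinal* if it also commutes with increasing transformations of the response, as Bhattacharya's does. Under assumptions (i)–(iii) of section 2, with $s\ge1$ and a sufficiently large bound $B$, the minimax risk is $N^{-1/(2+\kappa)+o(1)}$, with $\kappa$ as follows.

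| Estimators | Mean error | Uniform error, interior | Uniform error, whole cube |
|---|---|---|---|
| unrestricted | $d/s$ | $d/s$ | $d/s$ |
| fractile | $\max(d/s,1)$ | $\max(d/s,1)$ | $\max(d/s,1)$ |
| ordinal | $\max(d/s,1)$ | $\max\{1+(d-1)/s,\ d/2\}$ | $d$ |

Thus discarding the values of the covariates leaves the exponent intact, even uniformly up to the boundary, exactly when $s\le d$. If the marginal distribution functions have smoothness $\gamma\ge1$, the condition becomes $s\le\gamma d$.

In the model of the table, discarding the values of the response as well costs nothing more in mean error. In uniform error it costs a power of $N$ whenever $d\ge2$ and $s>1$. For $d=s=2$, the three ordinal exponents are $1/3$, $2/7$ and $1/4$. On the whole cube no smoothness improves on the exponent of a step function. In the interior one can do better, by taking order statistics over groups that follow the level surfaces of $\phi$.

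Our upper and lower bounds agree within a constant for mean error, within a power of $\log N$ for ordinal uniform error, and within $\exp(C\sqrt{\log N\log\log N})$ for fractile uniform error. The estimators are randomized and use the constants of the model. We make no claim of computational efficiency.

The closest earlier work concerns composite functions. Horowitz and Mammen [7] derive mean square rates from entropy, and our result on mean error is of that kind. They point out that uniform error behaves differently. Juditsky, Lepski and Tsybakov [8] treat uniform error for $T\circ\phi$ in white noise, with known coordinates. The index $1+(d-1)/s$ occurs in their lower bound for Lipschitz $T$, and they attain it for $s\le2$. Here all $d+1$ scales are unknown and $s\ge1$ is arbitrary.

The main contributions are the two uniform upper bounds, Theorems 2 and 3(b). We borrow the inversion of sign tests [5], the comparison sets of Yatracos [18], Smolyak's interpolation formula [14], a level-set iteration in the manner of De Giorgi, and the smoothing of functional equations by integration [1]. That bounded mixed variation yields cube-root rates in mean square is known from [6].

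Section 3 treats sign statistics and mean error. Sections 4 and 5 treat uniform error, and section 6 gives the lower bounds.

## 2. Problem, assumptions and notations.

Put $I=[0,1]^d$ and $I_0=[1/4,3/4]^d$. Let $m$ be the largest integer below $t$. We write $\|g\|_{C^t}$ for the largest of the supremum norms of the derivatives of $g$ up to order $m$ and the Hölder constants, with exponent $t-m$, of those of order $m$. Thus $C^1$ means Lipschitz.

Fix $0<p<1$ and $s,\gamma,B\ge1$. Let $G_x$ be the distribution function of $Y$ given $X=x$, and let $G_x(\phi(x))=p$. We have $N$ independent observations from a law satisfying the following assumptions.

(i) $X$ has a density on $I$ with values in $[1/B,B]$.

(ii) Each $G_x$ has a density which is at most $B$, and is at least $1/B$ within distance $1/B$ of $\phi(x)$.

(iii) $\|\phi\|_{C^s}\le B$.

(iv) The marginal distribution functions of $X$ satisfy $\|F_j\|_{C^\gamma}\le B$ on $[0,1]$.

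For $\gamma=1$, (iv) follows from (i). **Ordinal estimators will be considered only for $\gamma=1$.**

A *coordinate map* has the form $Q(x)=(Q_1(x_1),\ldots,Q_d(x_d))$, with each $Q_j$ continuous and strictly increasing. An estimator, which may use auxiliary random numbers, is *ordinal* if

$$\hat\phi\big(Q(x);\{Q(X_i),T(Y_i)\}\big)=T\big(\hat\phi(x;\{X_i,Y_i\})\big)\tag{1}$$

for all coordinate maps $Q$ of $I$ onto itself and all increasing homeomorphisms $T$ of the line. It is *fractile* if (1) holds when $T$ is the identity.

With $e(x)=\min\{1,|\hat\phi(x)-\phi(x)|\}$, the three risks are

$$\rho_1=\sup E\int_I e,\qquad \rho_{\rm in}=\sup E\sup_{I_0}e,\qquad \rho_\infty=\sup E\sup_I e,$$

where the outer supremum is over all laws satisfying (i)–(iv). Write

$$r_N(\kappa)=N^{-1/(2+\kappa)},\qquad \kappa_1=\max\Big(\frac ds,\frac1\gamma\Big),\qquad \kappa_2=\max\Big(1+\frac{d-1}s,\ \frac d2\Big).$$

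Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They depend only on $p,d,s,\gamma,B$ and on constants in the hypotheses of the statement being proved. An increasing function, or a coordinate map, is *regular* if its difference quotients lie between $c$ and $C$. A *box* is a product of intervals, $|E|$ is the volume of $E$, and $g_\pm=\max(\pm g,0)$. Nets and $\|\cdot\|$ refer to the supremum norm.

We shall use the following known results.

**Theorem (Bernstein).** If $\xi_1,\ldots,\xi_n$ are independent and identically distributed, $|\xi_1|\le1$ and $E\xi_1^2\le a$, then

$$P\big[|\bar\xi-E\xi_1|>\sqrt{2at/n}+2t/n\big]\le2e^{-t}.\tag{2}$$

**Theorem (Dvoretzky, Kiefer and Wolfowitz; see [11]).** The empirical distribution function of $n$ observations satisfies

$$P[\|\hat F-F\|>t]\le2e^{-2nt^2}.\tag{3}$$

**Theorem (Kolmogorov and Tikhomirov [9]).** A ball of $C^t([0,1]^d)$ has a $\delta$-net of at most $\exp(C\delta^{-d/t})$ elements, for $0<\delta\le1$.

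We also need a fact about polynomials. It follows by rescaling and the equivalence of norms in finite dimensions, since coordinate maps carry boxes to boxes.

**(P)** Let $P$ be a polynomial of bounded degree and $\vartheta$ a regular coordinate map on a box $R$. Every sub-box with sides at least $c$ times those of $R$ contains a further sub-box, with sides at least $c'$ times those of $R$, on which $P\circ\vartheta$ has constant sign and modulus at least $c'\sup_R|P\circ\vartheta|$.

## 3. Sign statistics and convergence in mean.

Divide the sample into three parts of size $n=\lfloor N/3\rfloor$. Let $\hat F_1,\ldots,\hat F_d,\hat H$ be the empirical distribution functions of the covariates and the response in the first part. Put $M=\lceil\sqrt N/\log N\rceil$, and let $v(x)$ have coordinates

$$v_j(x)=M^{-1}\max\{1,\lceil M\hat F_j(x_j)\rceil\}.$$

Replace each remaining observation $(X,Y)$ by $(U,Z)$. Here $U=v(X)-\xi/M$, with $\xi$ independent and uniform on $I$. In the fractile case $Z=Y$, and in the ordinal case $Z=\hat H(Y)$.

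Any function $\hat\psi$ computed from these pairs gives an estimator of the required kind. In the fractile case put $\hat\phi(x)=\hat\psi(v(x))$. In the ordinal case take the response in the first part whose rank is nearest to $n\hat\psi(v(x))$.

Let $\mathcal F$ be the class of functions $T\circ\phi\circ Q$ of the following form. The function $\phi$ satisfies (iii), and $Q$ is a regular coordinate map of $I$ onto itself with $\|Q_j\|_{C^\gamma}\le C$. In the fractile case $T$ is the identity. In the ordinal case it is any regular increasing function with $|T(0)|\le C$. The members of $\mathcal F$ are uniformly bounded and uniformly Lipschitz. Composing nets shows that $\mathcal F$ has a $\delta$-net of at most $\exp(C\delta^{-\kappa_1})$ elements.

**Lemma 1.** For suitable constants in the definition of $\mathcal F$, there is a nonrandom $\psi\in\mathcal F$ such that, with probability at least $1-1/N$, the following hold conditionally on the first part. The density of $U$ lies between $c$ and $C$. For $t\ge0$,

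$$c\min(t,1)-C/M\le\pm\big\{P[Z\le\psi(v)\pm t\mid U=v]-p\big\}\le Ct+C/M.\tag{4}$$

For every $\hat\psi$,

$$e(x)\le C|\hat\psi(v(x))-\psi(v(x))|+C/M.\tag{5}$$

**Proof.** Let $H$ be the distribution function of $Y$. By (3), with the stated probability all $d+1$ empirical distribution functions are within $1/(4M)$ of their limits. Each value of $v_j$ is then taken on an interval of $F_j$-measure between $1/(2M)$ and $3/(2M)$. With (i), this bounds the density of $U$. Also, $U$ and $v(X)$ are within $C/M$ of $F(X)$, where $F$ is the coordinate map $(F_1,\ldots,F_d)$.

Consider the ordinal case. If $y$ is within $1/(2B)$ of the range of $\phi$, then $|y-\phi(x)|\le1/B$ on a set of volume at least $c$. Hence the density of $Y$ at such $y$ lies in $[c,B]$. Let $T$ agree with $H$ on this interval and have slope 1 elsewhere, and put $\psi=T\circ\phi\circ F^{-1}$. Then

$$\psi(U)=H(\phi(X))+O(1/M),\qquad Z=H(Y)+O(1/M).$$

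Now (ii) gives (4) for small $t$, and monotonicity gives it for the remaining $t$. Finally,

$$c\,e(x)\le|H(\hat\phi(x))-H(\phi(x))|\le|\hat\psi(v(x))-\psi(v(x))|+C/M.$$

In the fractile case, replace $H$ and $T$ by the identity. ∎

From now on we condition on such a first part. Since $e\le1$, events of probability $O(1/N)$ do not affect our bounds.

Given $1/M\le\delta\le1$, put

$$V=\frac{\log N}{N\delta^2}.$$

This is the volume on which a sign test can detect a displacement of order $\delta$. Let $\mathcal E_k$, $1\le k\le N$, be a family of at most $N^{Ck}$ subsets of $I$. From the second part of the sample form

$$\nu_E(g)=\frac1n\sum_{U_i\in E}\big(1\{Z_i\le g(U_i)\}-p\big),\qquad \tau(g)=\max_k\max_{E\in\mathcal E_k}\frac{|\nu_E(g)|}{|E|+kV}.$$

Thus $\tau$ is a version of the test statistic of [2] in which the groups may overlap and are charged for their complexity. Let $f$ minimize $\tau$ over a smallest $\delta$-net contained in $\mathcal F$, and put $D=f-\psi$.

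**Lemma 2.** With probability at least $1-1/N$, the following hold for all $k$ and all $E\in\mathcal E_k$.

(a) If the restriction of $\mathcal F$ to $E$ has a $C\delta$-net of at most $N^{Ck/\delta}$ elements, then

$$\int_ED_\pm\le C\int_ED_\mp+C\delta(|E|+kV).\tag{6}$$

(b) There is a constant $C_1$ such that, if $t\ge C_1\delta$ and either $D\ge t$ on $E$ or $D\le-t$ on $E$, then $t|E|\le C_1\delta kV$.

**Proof.** Write $\eta=\delta(|E|+kV)$. By (4), $\nu_E(\psi)$ has mean $O(\delta|E|)$. By (2) with $t=Ck\log N$, its deviation from the mean is at most $C(\delta\sqrt{|E|kV}+\delta^2kV)$. Hence $|\nu_E(\psi)|\le C\eta$ for all $k$ and $E$ simultaneously.

For a fixed function $g$ bounded by $C$, write $\nu_E(g)-\nu_E(\psi)=\pi_+-\pi_-$. Here $\pi_+$ and $\pi_-$ are the relative frequencies of the events

$$\{U\in E,\ \psi(U)<Z\le g(U)\},\qquad\{U\in E,\ g(U)<Z\le\psi(U)\}.$$

By (2) with $t=Ck\delta^{-1}\log N$, each differs from its mean by at most half that mean plus $C\delta kV$. Together with (4), this gives

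$$c\int_E(g-\psi)_\pm-C\eta\le\pi_\pm\le C\int_E(g-\psi)_\pm+C\eta.\tag{7}$$

A union bound makes (7) valid for all $k$ and $E$, and for $N^{Ck/\delta}$ prescribed functions $g$ for each $E$. We prescribe the functions $\psi+j\delta$ with integers $|j|\le C/\delta$ and, in case (a), the elements of the net shifted by $\pm C\delta$.

One of the functions over which $\tau$ is minimized lies between $\psi-\delta$ and $\psi+\delta$. Since $\nu_E$ is monotone, (7) gives $\tau(f)\le C\delta$. If a prescribed $g$ satisfies $g\le f$ on $E$, then $\nu_E(g)\le C\eta$, so $\pi_+\le\pi_-+C\eta$. Therefore

$$\int_E(g-\psi)_+\le C\int_E(g-\psi)_-+C\eta.$$

For (a), take $g$ with $f-C\delta\le g\le f$ on $E$. For (b), take $g=\psi+\lfloor t/\delta\rfloor\delta$. The opposite signs are treated in the same way. ∎

**Theorem 1.** Under (i)–(iv), there is a fractile estimator with $\rho_1\le Cr_N(\kappa_1)$. If $\gamma=1$, there is an ordinal estimator with the same bound.

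**Proof.** Take $\delta=r_N(\kappa_1)$ and the single value $k=\lceil\delta^{-\kappa_1}/\log N\rceil$, so that $kV\le2$. Let $\mathcal E_k$ consist of the sets $\{g>g'\}$, with $g,g'$ in the net. If $g'$ is the element nearest to $\psi$, then $D\ge-\delta$ on $E=\{f>g'\}$ and $D\le\delta$ outside $E$. By (6), $\int D_+\le C\delta$. Likewise $\int D_-\le C\delta$. Take $\hat\psi=f$ and use Lemma 1, noting that $D$ is Lipschitz. ∎

Lemma 2 also confirms the upper bounds in the first row of the table under our assumptions. Apply it to the raw data, with $\mathcal F$ the Hölder ball, $V=\delta^{d/s}$, and $\mathcal E_1$ the boxes with vertices in $N^{-1}\mathbb Z^d$. On each cube of side $\delta^{1/s}$, $D$ is within $C\delta$ of a polynomial. Hence (P) and part (b) give $\|D\|\le C\delta$.

## 4. Uniform convergence of fractile estimators.

In this section $T$ is the identity, $\sigma=1/\kappa_1=\min(s/d,\gamma)$, and $\delta=(\log N/N)^{1/(2+\kappa_1)}$. Thus $V=\delta^{1/\sigma}$. A coordinate map need not preserve smoothness of order $s$. We show first that it preserves, up to a logarithm, mixed smoothness of order $\sigma$.

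Let $b=\lceil\sigma\rceil$ and $\xi\in[0,1)$. Let $A_i$ interpolate a function of one variable, on each dyadic interval of length $2^{-i}$, by a polynomial of degree less than $b$. The nodes have relative positions $(l+\xi)/b$, $0\le l<b$. Put $\nabla_i=A_i-A_{i-1}$, with $A_{-1}=0$. Taylor's formula gives, uniformly in $\xi$,

$$\|\nabla_ig\|\le C\min\{\|g\|,\ 2^{-i\sigma}\|g\|_{C^\sigma}\}.\tag{8}$$

For $i=(i_1,\ldots,i_d)$ and $\xi\in[0,1)^d$, let $A_i$ and $\nabla_i$ denote the tensor products, and put $|i|=\sum i_j$.

**Lemma 3.** For every $g\in\mathcal F$, $\|\nabla_ig\|\le C(1+|i|)2^{-\sigma|i|}$.

**Proof.** Write $g=\phi\circ Q$, and extend $\phi$ to a function of period 4 in each variable with bounded $C^s$ norm. By Jackson's theorem [16], $\phi=\sum_{l\ge0}\phi_l$, where $\phi_l$ is a trigonometric polynomial of degree at most $2^l$ in each variable and $\|\phi_l\|\le C2^{-ls}$.

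If $w$ is a univariate trigonometric polynomial of that degree, then $\sigma\le\gamma$ and Bernstein's inequality for derivatives give

$$\|w\circ Q_j\|_{C^\sigma}\le C\|w\|_{C^\sigma}\le C2^{l\sigma}\|w\|.$$

Apply (8) to one variable at a time. Each application leaves a trigonometric polynomial of the same degree in the remaining arguments of $\phi_l$. Since $d\sigma\le s$,

$$\|\nabla_i(\phi_l\circ Q)\|\le C2^{-ls}\min\{1,2^{ld\sigma-\sigma|i|}\}\le C\min\{2^{-ls},2^{-\sigma|i|}\}.$$

Summing over $l$ gives the result. ∎

Choose the integer $m$ with $2^{-m}\le V<2^{1-m}$. Call a function *$k$-simple* if it is a sum of $k$ terms $\pi1_R$ of the following kind. The set $R$ is a product of dyadic intervals with $|R|\ge2^{-m}$. After $R$ is rescaled to the unit cube, $\pi$ is a polynomial of degree less than $b$ in each variable, with coefficients in $N^{-1}\mathbb Z\cap[-N,N]$. There are at most $N^{Ck}$ such functions. The only $0$-simple function is zero.

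The next lemma shows that an error which is large only on a small set has a short description.

**Lemma 4.** Let $D$ be a difference of two members of $\mathcal F$, and put $\mu(t)=|\{|D|>t\}|$. For every $t\ge\delta$ there is a $k$-simple function $D^*$ with

$$k\le C(\log N)^d\mu(t)/V,\qquad\|D-D^*\|\le C(\log N)^d\,t.$$

**Proof.** By Lemma 3 the series $\sum_i\nabla_iD$ converges absolutely and uniformly. Its rectangular partial sums are $A_iD$, so its sum is $D$. The terms with $|i|>m$ contribute at most $Cm^d2^{-\sigma m}\le C(\log N)^d\delta$. The other terms add up to $\sum_{|i|\le m}a_iA_iD$, where $|a_i|\le2^d$. There are at most $C(\log N)^d$ indices in this sum.

The function $A_iD$ is a polynomial on each of $2^{|i|}$ boxes. Retain a box if $|D|>t$ at one of its nodes. On any other box $|A_iD|\le Ct$, so discarding all such boxes changes the sum by at most $C(\log N)^dt$.

Now let $\xi$ be uniform. The nodes of $A_i$ are then uniform on $b^d2^{|i|}$ congruent boxes that tile $I$. The expected number of retained boxes for this $i$ is therefore at most $b^d2^{|i|}\mu(t)\le C\mu(t)/V$. Sum over $i$ and choose $\xi$ for which the total does not exceed its expectation. Rounding the coefficients costs at most $C(\log N)^d/N$. ∎

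**Theorem 2.** Under (i)–(iv), there is a fractile estimator with

$$\rho_\infty\le r_N(\kappa_1)\exp\big(C\sqrt{\log N\,\log\log N}\big).$$

**Proof.** Let $\mathcal E_k$ consist of the sets $\{g>y\}$, where $g$ is $k$-simple and $y\in N^{-1}\mathbb Z\cap[0,N]$. Take $\hat\psi=f$, and suppose that the conclusions of Lemma 2 hold.

Put $K=C(\log N)^d$, with $C$ so large that $K\ge C_1$ and Lemma 4 gives

$$\|D-D^*\|\le Kt,\qquad k\le\frac{K\mu(t)}{2C_1V}.\tag{9}$$

In particular $k\le N$. For $\delta\le t\le1$, choose a multiple $y$ of $1/N$ in $[2Kt,3Kt]$. The set $E=\{D^*>y\}$ satisfies

$$\{D>4Kt\}\subset E\subset\{D>Kt\}.$$

It is empty if $k=0$. Otherwise Lemma 2(b) gives $|E|\le C_1\delta kV/(Kt)\le\delta\mu(t)/(2t)$. Treating $-D$ in the same way, we obtain

$$\mu(4Kt)\le(\delta/t)\,\mu(t).$$

With $t_j=(4K)^j\delta$, it follows that $\mu(t_j)\le(4K)^{-j(j-1)/2}$ as long as $t_j\le1$. This bound falls below $1/N$ at some $j\le C\sqrt{\log N/\log K}$, and for this $j$ we have $t_j=\delta N^{o(1)}<1$.

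Since $NV$ exceeds a positive power of $N$, (9) now forces $k=0$. Hence

$$\|D\|\le Kt_j\le\delta\exp\big(C\sqrt{\log N\log K}\big),$$

and the theorem follows from (5). ∎

## 5. Uniform convergence of ordinal estimators.

Now $\gamma=1$ and $T$ is unknown. Composition with $T$ destroys mixed smoothness, so a different argument is needed. We shall use $f$ only to choose a group of observations on which $\psi$ is nearly constant. The estimate will be a sample quantile in that group. The first lemma is the counterpart of Lemma 4 of [2].

**Lemma 5.** Let $E$ be chosen independently of the third part of the sample, with $|E|\ge cV$. Suppose that $|\psi-y|\le t$ on $E$, where $\delta\le t=o(1)$. With conditional probability at least $1-N^{-d-1}$, the sample $p$-quantile of the $Z_i$ in the third part with $U_i\in E$ is within $Ct$ of $y$.

**Proof.** Compute $\nu_E$ from the third part. By (4), for a large constant $C'$, the mean of $\pm\nu_E(y\pm C't)$ is at least $cC't|E|$. By (2), the deviations are at most $C(\delta\sqrt{|E|V}+\delta^2V)\le C\delta|E|$. Hence $\nu_E(y-C't)<0<\nu_E(y+C't)$. ∎

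**Lemma 6.** Put $h=\delta^{1/s}$. The families $\mathcal E_k$ can be chosen so that, with probability at least $1-1/N$, every box $R\subset I$ with sides at most $h$ satisfies

$$\int_RD_\pm\le C\int_RD_\mp+C\delta(|R|+V).\tag{10}$$

If, in addition, $f$ and $\psi$ both oscillate by at most $k\delta$ on $R$, where $1\le k\le N$, then

$$\int_R|D|\le C\delta(|R|+kV).\tag{11}$$

**Proof.** It suffices to treat boxes with vertices in $N^{-1}\mathbb Z^d$. Indeed, shrinking a box to this grid changes the integrals by $O(1/N)$, and $1/N\le\delta V$.

Suppose that $g\in\mathcal F$ oscillates by at most $k\delta$ on $R$. After rescaling $R$ and its image under $Q$ to the unit cube, Taylor's formula gives

$$g=T(y_0+P\circ\vartheta)+O(\delta).$$

Here $\vartheta$ is a regular coordinate map of the cube onto itself, and $P$ is a polynomial of degree less than $s$ bounded by $Ck\delta$. Its coefficients and Lipschitz constant are therefore $O(k\delta)$.

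To specify $g$ within $C\delta$, it is enough to give $y_0$ and the coefficients within $\delta$, each $\vartheta_j$ within $1/k$, and $T$ within $\delta$ on an interval of length $Ck\delta$. These functions $g$ thus have a $C\delta$-net $\mathcal N(R,k)$ of at most $N^{Ck}$ elements. Taking $k$ of order $1/\delta$ shows that the hypothesis of Lemma 2(a) holds for every subset of $R$.

Put the boxes themselves in $\mathcal E_1$. Put in $\mathcal E_k$ the sets $\{v\in R:g(v)>g'(v)\}$ with $g,g'\in\mathcal N(R,k)$. Then (10) is (6). For (11), choose $g$ near $f$ and $g'$ near $\psi$, and argue as in Theorem 1. ∎

The next lemma is deterministic. It shows that two functions which agree in the averaged sense of Lemma 6 have nearly the same level surface through a given point, provided that this surface is not parallel to a coordinate plane. Write $\Omega=[-1,1]^d$ and $z=(z_1,z')$.

**Lemma 7.** Let $d\ge2$ and $1/N\le\epsilon\le1$. Let $P$ and $u$ be polynomials of degree less than $s$, bounded by $C$ on $\Omega$. Let $\vartheta$ be a regular coordinate map of $\Omega$ onto itself, and let $S$ have Lipschitz constant at most $C$, with $S(0)=0$. Suppose that

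$$u(0)=0,\qquad|\partial_1u|\ge c\ \text{ on }\Omega,\qquad|\partial_2u|\ge c\ \text{ on }[-1,1]\times\Omega',\tag{12}$$

where $\Omega'\subset[-1,1]^{d-1}$ is a box with sides at least $c$. Put $\Phi=P\circ\vartheta$ and $\Delta=\Phi-S\circ u$. Suppose also that

$$\int_{\Omega_1}\Delta_\pm\le C\int_{\Omega_1}\Delta_\mp+C\epsilon(|\Omega_1|+\epsilon)\quad\text{for every box }\Omega_1\subset\Omega,\tag{13}$$

$$\int_\Omega|\Delta|\le C\epsilon.\tag{14}$$

Then there is a constant $c_0>0$ such that, on $\Omega_0=[-c_0,c_0]^d$,

$$|\Phi(z)-\Phi(0)|\le C|u(z)|+C\epsilon(\log N)^{6d}.$$

**Proof.** Call a function *tame* if its derivatives of each order $k$ are bounded by $C^{k+1}(k!)^2$. This is the Gevrey class of order 2. It contains bump functions and is closed under products and compositions, with uniform constants [12]. The inverse and implicit functions used below are those of bounded polynomials whose relevant derivative is bounded away from zero. They are analytic with uniform bounds, and hence tame. By Jackson's theorem [16], applied with $k$ a small multiple of $\sqrt q$, a tame function on an interval is within $Ce^{-c\sqrt q}$ of a polynomial of degree less than $q$.

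*Step 1: $S$ is close in mean to a tame function.* Let $m=\lceil s\rceil$. In the interior of each side of $\Omega'$ choose $m$ intervals, with lengths and mutual distances at least $c$. Put a tame probability density on each.

Let $\pi$ be a polynomial in one variable of degree less than $m$. By the mean value theorem, the $m$ averages of $\pi\circ\vartheta_j$ under these densities are values of $\pi$ at points at least $c$ apart. The linear map from $\pi$ to these averages therefore has a bounded inverse. Taking tensor products $w_l$ of the densities, we obtain

$$\Phi(z_1,z')=\sum_l\lambda_l(z')\int\Phi(z_1,\zeta)w_l(\zeta)\,d\zeta,\qquad|\lambda_l(z')|\le C,\tag{15}$$

with $m^{d-1}$ terms.

Define $\Gamma_l(z_1)=\int S(u(z_1,\zeta))w_l(\zeta)\,d\zeta$, where $\zeta=(\zeta_2,\ldots,\zeta_d)$. By (12), we may replace the variable $\zeta_2$ by $t=u(z_1,\zeta)$. The integrand becomes $S(t)$ times $w_l/|\partial_2u|$, expressed in the new variables and extended by zero. Only the second factor depends on $z_1$, and it is tame. Hence $\Gamma_l$ is tame.

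By (12), we can choose $c_0$ so small that $u([-1,1],z')\supset u(\Omega_0)$ for all $z'\in[-c_0,c_0]^{d-1}$. By (14), one such point $z'_*$ satisfies $\int|\Delta(z_1,z'_*)|\,dz_1\le C\epsilon$. On the interval $J=u([-1,1],z'_*)$, define the tame function $\tilde S$ by

$$\tilde S(u(z_1,z'_*))=\sum_l\lambda_l(z'_*)\Gamma_l(z_1).$$

By (15),

$$(\tilde S-S)(u(z_1,z'_*))=\Delta(z_1,z'_*)-\sum_l\lambda_l(z'_*)\int\Delta(z_1,\zeta)w_l(\zeta)\,d\zeta.$$

Consequently

$$\int_J|\tilde S-S|\le C\epsilon.\tag{16}$$

On $\Omega_0$ put $W=\Phi-\tilde S\circ u$. This function is Lipschitz. By (14), (16) and $|\partial_1u|\ge c$, we have $\int_{\Omega_0}|W|\le C\epsilon$.

*Step 2: $W$ is uniformly small.* All norms in this step are taken on $\Omega_0$. Put $q=\lceil\log^3N\rceil$. Let $L_j$ be the orthogonal projection, in the variable $z_j\in[-c_0,c_0]$, onto polynomials of degree less than $q$. Expansion in Legendre polynomials bounds its kernel by $Cq^2$. Since $\tilde S\circ u$ is tame,

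$$\|(1-L_j)(\tilde S\circ u)\|\le Cq^2e^{-c\sqrt q}\le\epsilon.\tag{17}$$

Fix $j$ and $a\in[-c_0,c_0]$. Let $A$ be the restriction of $(1-L_j)\Phi$ to the plane $z_j=a$. It is a polynomial of degree less than $s$ in the quantities $\vartheta_i(z_i)$, $i\ne j$. On the slab $\{z\in\Omega_0:|z_j-a|\le c\epsilon\}$, (17) and the Lipschitz property of $W$ give

$$\Delta=A+(L_jW)|_{z_j=a}+(\tilde S-S)\circ u+O(\epsilon).\tag{18}$$

We choose a box $\Omega_1$ in this slab, with $j$-th side of order $\epsilon$ and other sides at least $c$, on which $|\partial_iu|\ge c$ for some fixed $i\ne j$. If $j\ne1$, take $i=1$. If $j=1$, take $i=2$ and apply (P) to $\partial_2u(a,\cdot)$; the bound persists across the slab when the constant in its width is small. By (P) again, we may shrink the other sides so that $A$ has constant sign and $|A|\ge c\|A\|$ on $\Omega_1$.

The second term on the right of (18) has absolute integral at most $Cq^2\epsilon^2$ over $\Omega_1$. The third has absolute integral at most $C\epsilon^2$, as one sees by integrating first in $z_i$ and using (16). Hence (13) gives $\epsilon\|A\|\le Cq^2\epsilon^2$. Since $a$ was arbitrary, (17) yields

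$$\|(1-L_j)W\|\le Cq^2\epsilon,\qquad j=1,\ldots,d.$$

Finally,

$$W=\sum_{j=1}^dL_1\cdots L_{j-1}(1-L_j)W+L_1\cdots L_dW.$$

The last term is at most $Cq^{2d}\int_{\Omega_0}|W|$ in modulus. Thus $\|W\|\le Cq^{2d}\epsilon$. As $\Phi=\tilde S\circ u+W$ and $\tilde S$ is Lipschitz, the lemma follows. ∎

**Theorem 3.** Under (i)–(iii), there are ordinal estimators satisfying, respectively,

(a) $\rho_\infty\le C(\log N/N)^{1/(2+d)}$;

(b) $\rho_{\rm in}\le C(\log N)^{6d+1}\,r_N(\kappa_2)$.

**Proof.** The map $v(x)$ takes at most $N^d$ values. For each relevant value $v_0$ we choose a set $E$, and let $\hat\psi(v_0)$ be the sample quantile of Lemma 5 (or zero if the group is empty).

For (a), take $\delta=(\log N/N)^{1/(2+d)}$, so that $V=\delta^d$. Let $E\subset I$ be a cube of side $\delta$ containing $v_0$. Since $\psi$ is Lipschitz, Lemma 5 and (5) give the result. This also proves (b) when $d=1$ or $s=1$, for then $\kappa_2=d$.

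For the rest of (b), let $d\ge2$, $s>1$ and $\delta=(\log N/N)^{1/(2+\kappa_2)}$. Then

$$V=\min(\delta h^{d-1},\ \delta^{d/2}).$$

Suppose that the conclusions of Lemma 6 hold, and let $v_0\in v(I_0)$. It suffices to construct, from $f$ alone, a set $E$ such that

$$|E|\ge cV,\qquad|\psi-\psi(v_0)|\le C\delta(\log N)^{6d}\ \text{ on }E.\tag{19}$$

*Choice of a box.* Write $f=T^*\circ\phi^*\circ Q^*$, using a representation fixed in advance for each element of the net. The point $x_0=Q^*(v_0)$ is at distance at least $c$ from the boundary of $I$. Let $u_0$ be the Taylor polynomial of $\phi^*$ at $x_0$, of degree $\lceil s\rceil-1$. Number the coordinates so that $a=|\partial_1u_0(x_0)|$ is the largest of the $|\partial_ju_0(x_0)|$. Put

$$b=\max(a,\sqrt\delta),\qquad r=c_1\min(h,b).$$

Let $\Lambda_0$ be the oscillation of $u_0$ on $x_0+\{0\}\times[-r,r]^{d-1}$. On $x_0+[-r,r]^d$ the gradient of $u_0$ is $O(a+r)$. Hence $\Lambda_0\le C_2br$, with $C_2$ independent of $c_1\le1$. Put

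$$\Lambda=\max(\Lambda_0,\delta),\qquad\epsilon=\delta/\Lambda,\qquad\ell=\min(r,\ c_2\Lambda/b).$$

Here $c_1,c_2\le1/C_2$ are small constants. If $\Lambda_0>\delta$, these restrictions imply $b=a$ and $\ell=c_2\Lambda/a$.

To $z\in\Omega$ associate $x=x_0+(\ell z_1,rz')$ and $v=(Q^*)^{-1}(x)$. The points $v$ fill a box $R$, whose sides are at most $h$ if $c_1$ is small. The Jacobian of $z\mapsto v$ is of order $|R|$, which is of order $\ell r^{d-1}$. Since $\sqrt\delta\le b\le C$, $h\ge\delta$ and $d\ge2$,

$$r^d\ge cV,\qquad \delta r^{d-1}/b\ge c\min(\delta h^{d-1},\ \delta b^{d-2})\ge cV.$$

Whether or not $\Lambda_0>\delta$, it follows that

$$\epsilon|R|\ge cV.\tag{20}$$

*Rescaling.* The polynomial $u(z)=\{u_0(x)-u_0(x_0)\}/\Lambda$ is bounded by $C$ on $\Omega$, because $u_0$ oscillates by at most $\Lambda_0+C\ell b$ on the box. Put

$$y_0=T^{-1}(f(v_0)),\qquad S(t)=\big\{T^{-1}\big(T^*(\phi^*(x_0)+\Lambda t)\big)-y_0\big\}/\Lambda.$$

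Taylor's formula, applied to $\phi^*$ and to $\phi$, gives

$$T^{-1}(f(v))=y_0+\Lambda S(u(z))+O(\delta),\qquad T^{-1}(\psi(v))=y_0+\Lambda\Phi(z)+O(\delta).\tag{21}$$

Here $\Phi=P\circ\vartheta$, with $P$ a polynomial of degree less than $s$ and $\vartheta$ a regular coordinate map of $\Omega$ onto itself.

Since $T$ is regular, (10), (20) and (21) imply (13). As $|S\circ u|\le C$, (13) and (P) show that $|\Phi|\le C$ on $\Omega$. Thus both $f$ and $\psi$ oscillate by at most $C\Lambda$ on $R$. Now (11), with $k=\lceil C/\epsilon\rceil$, and (20) give (14).

*Choice of the group.* If $\Lambda_0\le\delta$, then $\Lambda=\delta$ and $E=R$ satisfies (19).

Suppose that $\Lambda_0>\delta$. Then $r\le c_1a$, so for small $c_1$ we have $a/2\le|\partial_1u_0|\le2a$ on the box. Hence $c_2/2\le|\partial_1u|\le2c_2$ on $\Omega$.

The polynomial $u(0,\cdot)$ has oscillation 1. By (P), after renumbering the last $d-1$ coordinates, $|\partial_2u(0,\cdot)|\ge c_3$ on a box $\Omega'$ with sides at least $c_3$, where $c_3$ depends only on $s$ and $d$. By the equivalence of norms, $|\partial_1\partial_2u|\le C_3c_2$ on $\Omega$, where $C_3$ also depends only on $s$ and $d$. Taking $c_2\le c_3/(2C_3)$ gives (12).

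Let $E$ be the image in $R$ of $\{z\in\Omega_0:|u(z)|\le\epsilon\}$. For every $z'$ in a fixed neighborhood of 0, the function $u(\cdot,z')$ vanishes somewhere in $[-c_0/2,c_0/2]$. Since $u$ is Lipschitz, $|E|\ge c\epsilon|R|\ge cV$. Lemma 7 and (21) give the second part of (19). ∎

## 6. Lower bounds.

An invariant estimator cannot know in which scales $\phi$ is smooth. The following lemma makes this precise.

Let $\psi=T\circ\phi\circ Q$, where $\|\phi\|_{C^s}$ and $\|Q_j\|_{C^\gamma}$ are bounded by constants depending only on $d,s,\gamma$. Suppose that $Q$ maps $I$ onto itself and that $T,Q_1,\ldots,Q_d$ have slopes in $[1/2,2]$. Consider $N$ observations from the normal regression model

$$Z=\psi(U)+\xi,\tag{22}$$

where $U$ is uniform on $I$, and $\xi$ is independent of $U$ and normal, with variance 1 and $p$-quantile 0.

**Lemma 8.** If $B\ge B_0(p,d,s,\gamma)$, then $(X,Y)=(Q(U),T^{-1}(Z))$ satisfies (i)–(iv), with quantile function $\phi$. If an ordinal estimator gives $\hat\phi$ on the $(X_i,Y_i)$ and $\hat\psi$ on the $(U_i,Z_i)$, then

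$$\min\{1,|\hat\psi(v)-\psi(v)|\}\le2e(Q(v)).$$

The same holds for a fractile estimator when $T$ is the identity.

**Proof.** The marginal distribution functions of $X$ are the $Q_j^{-1}$, its coordinates are independent, and $G_x(y)=P[\xi\le T(y)-T(\phi(x))]$. This gives (i)–(iv). By (1), $\hat\psi=T\circ\hat\phi\circ Q$, and the inequality follows. ∎

**Theorem 4.** Let $B\ge B_0(p,d,s,\gamma)$.

(a) For every fractile estimator, each of $\rho_1,\rho_{\rm in},\rho_\infty$ is at least $c\,r_N(\kappa_1)$.

(b) If $\gamma=1$, then every ordinal estimator has $\rho_{\rm in}\ge c\,r_N(\kappa_2)$ and $\rho_\infty\ge c\,r_N(d)$.

**Proof.** By Lemma 8, it suffices to bound the error of an arbitrary estimator in (22). The Kullback–Leibler divergence between the samples under $\psi$ and $\psi'$ is $\frac N2\int(\psi-\psi')^2$. We use the two-point bound and Assouad's lemma [17, Chapter 2]. Below, $g$ denotes a fixed smooth function of the appropriate number of variables, supported in the unit ball, with $0\le g\le1$ and $g(0)=1$.

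(a) First let $Q$ be the identity and

$$\phi(x)=c\,w^s\sum_l\pm g\big((x-x_l)/w\big),\qquad w=N^{-1/(2s+d)},$$

with disjoint supports filling a fixed proportion of $I_0$. Changing one sign gives bounded divergence. Assouad's lemma therefore bounds the mean error on $I_0$ below by $cw^s=c\,r_N(d/s)$. This is the classical argument, and it applies to unrestricted estimators as well.

Next let $\phi(x)=x_1$, let $Q_j$ be the identity for $j\ge2$, and let

$$Q_1(t)=t+c\,w^\gamma\sum_l\pm g\big((t-t_l)/w\big),\qquad w=N^{-1/(2\gamma+1)},$$

with disjoint supports filling a fixed proportion of $[1/4,3/4]$. The same argument gives $cw^\gamma=c\,r_N(1/\gamma)$. Each of the three risks dominates the mean error on $I_0$, so (a) follows.

(b) Let $\delta=r_N(\kappa)$. Suppose that two admissible functions $\psi_0,\psi_1$ differ by at most $\delta$, agree outside a set of volume $C\delta^\kappa$, and differ by $\delta/2$ at one point. Their divergence is bounded. Under one of them, the expected truncated error at that point is therefore at least $c\delta$. We exhibit three such pairs, using the function $\beta(y)=\frac12(\delta-|y|)_+$.

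For the first two, take $T(y)=y+\beta(y)$, $\psi_0=\phi$ and $\psi_1=T\circ\phi$. If $\phi(x)=x_1+\cdots+x_d$, the conditions hold at the origin with $\kappa=d$. This proves the bound for $\rho_\infty$. If $\phi(x)=|x-x_0|^2$, where $x_0$ is the center of $I$, they hold at $x_0$ with $\kappa=d/2$.

It remains to treat $\kappa=1+(d-1)/s$. By (a) we may assume $d\ge2$. In this pair, a change in the scale of the response is almost cancelled by a change in the scale of one covariate. Take

$$T(y)=y+\beta(y-\tfrac12),\qquad Q_1=T^{-1},\qquad\phi(x)=x_1+\eta(x'),$$

where $\eta(x')=3\delta\,g\big((x'-x_0')/\delta^{1/s}\big)$, and let the other $Q_j$ be the identity. The norm $\|\phi\|_{C^s}$ is bounded. Put $\psi_0=\phi$ and $\psi_1=T\circ\phi\circ Q$. With $y=T^{-1}(v_1)-\frac12$,

$$\psi_1(v)-\psi_0(v)=\beta\big(y+\eta(v')\big)-\beta(y).$$

This vanishes unless $|y|\le4\delta$ and $|v'-x_0'|\le\delta^{1/s}$. These conditions define a set of volume at most $C\delta^{1+(d-1)/s}$. At $y=0$, $v'=x_0'$, the difference is $-\delta/2$. Both this point and its image under $Q$ lie in $I_0$, which completes the proof. ∎

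Theorems 1–4 establish the table of section 1 and its fractile extension to $\gamma\ge1$. They leave open the exact factors of order $N^{o(1)}$ in the uniform risks, and the ordinal exponents when the densities are assumed to be smooth.
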